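# A Short Proof of Identifiability and Interval Validity for Irreducible Networks With One Hidden Layer

Claude

*Autonomous unpublished manuscript*

Hwang and Ding (1997) justified prediction intervals for neural networks through a theorem on the identification of the weights. Under linear independence conditions on a symmetric sigmoidal activation function, and for inputs with full support, an irreducible network with one hidden layer is determined up to permutations and sign changes of its neurons, and its information matrix is nonsingular. This article gives a short proof. Every line parallel to the longest weight vector isolates the neuron carrying that vector. This one observation yields identifiability, nonsingularity, and the verification of the conditions for the logistic function. We then derive the asymptotic validity of the confidence intervals under the usual compactness, smoothness, and moment assumptions of least squares, and that of the prediction intervals when the errors are also normal.

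KEY WORDS: Identifiability; Information matrix; Logistic function; Nonlinear regression.

## 1. INTRODUCTION

A feedforward network with one hidden layer forms $k$ affine functions of an input $x\in\mathbb R^d$, applies an activation function $f$ to each, and combines the results linearly. Throughout, $f$ is continuous and

$$f(-\infty)=0,\qquad f(+\infty)=1,\qquad f(z)+f(-z)=1. \tag{1}$$

The leading example is the logistic function $f(z)=1/(1+e^{-z})$. The network computes

$$g_\theta(x)=\alpha_0+\sum_{i=1}^k\alpha_i f(u_i(x)),\qquad u_i(x)=\beta_i^tx+\beta_{i0}, \tag{2}$$

where $\theta$ collects the $p=(d+2)k+1$ weights. The observations are independent copies of $(Y,x)$, where

$$Y=g_\theta(x)+\varepsilon \tag{3}$$

and $\varepsilon$ has mean 0 and is independent of $x$.

Different values of $\theta$ give the same function, so the usual theory of nonlinear regression does not apply directly. Hwang and Ding (1997), extending Sussmann (1992), showed that the ambiguity is confined to a finite group and does not affect prediction. The substance of such a result is the linear independence of the neurons and of their derivatives with respect to the weights.

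The shortest earlier route that we know uses complex poles. It is due to Albertini, Sontag, and Maillot (1993) for the neurons and to Fukumizu (1996) for the derivatives (see also Fefferman 1994). It has three stages. First, one finds a generic direction along which all neurons stay nonconstant and pairwise distinct. Second, in one variable, one selects the steepest neuron and finds a pole that no other neuron shares. Third, one varies the line to recover the vector coefficients of the derivatives. Recent instances are Zhang, Zhang, Zhang, and Bai (2024) for the first and third stages, and Benning (2025) for the second. For the hyperbolic tangent more is now known. Bioli, Gonnella, Marcati, and Pichi (2026) treat derivatives of all orders, and Vlačić and Bölcskei (2021) and Grohs and Trödler (2026) treat deep networks.

The simplification offered here is that the neurons need not all be kept apart. It is enough to keep one of them apart from the rest, which may merge or become constant. By the Cauchy–Schwarz inequality, every line parallel to the longest weight vector does this and also makes the isolated neuron a steepest one. These lines cover the space, so no coefficients remain to be recovered. One explicit choice thus replaces the generic direction, the selection in one variable, and the recovery step. The final comparison of poles is borrowed from the work just cited.

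Section 2 proves the identification theorem, both for general activation functions and for the logistic function. Section 3 deduces the coverage of the intervals without partitioning the parameter space. No result about neural networks or least squares estimators is assumed. Conditions A and B and the intervals are due to Hwang and Ding. Only the opening part of their article was at hand, so these are restated from memory, and the regularity assumptions of Section 3 are in our own formulation.

## 2. IDENTIFICATION OF PARAMETERS

We begin by excluding neurons that are idle, constant, or duplicated.

**Definition 2.1.** Affine functions $u_1,\dots,u_m$ on $\mathbb R^d$ are "separated" if none is constant and $u_i\ne\pm u_j$ for $i\neq j$. The parameter $\theta$ is "irreducible" if $u_1,\dots,u_k$ in (2) are separated and $\alpha_1,\dots,\alpha_k$ are nonzero.

Put $\mu_i=(\alpha_i,\beta_{i0},\beta_i^t)$. In view of (1), two operations preserve $g_\theta$:

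i. permuting $\mu_1,\dots,\mu_k$;

ii. replacing $(\alpha_0,\mu_i)$ by $(\alpha_0+\alpha_i,-\mu_i)$.

They act on the $\mu_i$ by signed permutations and fix $\alpha_0+\frac12\sum_{i\ge1}\alpha_i$. Hence they generate a group $\mathcal T$ of $2^kk!$ invertible linear maps. To rule out other ambiguities, we use two conditions on functions of one real variable $s$.

*Condition A.* The functions $1$ and $f(bs+c)$, indexed by $b>0$ and $c\in\mathbb R$, are linearly independent.

*Condition B.* The function $f$ is continuously differentiable, and the functions $1$, $f(bs+c)$, $f'(bs+c)$, and $sf'(bs+c)$, indexed by $b>0$ and $c\in\mathbb R$, are linearly independent.

Condition B implies Condition A. Moreover, the list in Condition B stays independent when the function $s$ is added. Otherwise $s$ would have a finite expansion in the list, and substituting $2s$ and halving would give a second expansion whose largest slope $b$ is twice as large.

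**Lemma 2.2.** Let $u_j(x)=\beta_j^tx+\beta_{j0}$, $1\le j\le m$, be separated. Suppose that real numbers $a_j$ and real affine functions $\ell_j$ satisfy

$$a_0+\sum_{j=1}^m\{a_jf(u_j)+\ell_jf'(u_j)\}=0\quad\text{on }\mathbb R^d. \tag{4}$$

Then all $a_j$ and $\ell_j$ vanish in each of the following cases: (a) Condition A holds and the derivative terms are absent; (b) Condition B holds; (c) $f$ is logistic.

*Proof.* Discard each $j\ge1$ for which $a_j$ and $\ell_j$ both vanish. If none is left, then $a_0=0$ and we are done. Otherwise, number the rest so that $\beta_1$ has the greatest Euclidean length.

Take any line parallel to $\beta_1$, and use $s=u_1(x)$ as the coordinate on it. On this line,

$$u_j=b_js+c_j,\qquad b_j=\beta_j^t\beta_1/|\beta_1|^2.$$

By the Cauchy–Schwarz inequality, $|b_j|\le1$, and $b_j=\pm1$ only if $\beta_j=\pm\beta_1$. If in addition $c_j=0$, then $u_j=\pm u_1$ on all of $\mathbb R^d$. Therefore

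$$|b_j|\le1\quad\text{and}\quad(b_j,c_j)\ne(\pm1,0)\qquad\text{for } j>1. \tag{5}$$

Writing $\ell_j(s)$ for the restriction of $\ell_j$ to the line, (4) becomes

$$a_1f(s)+\ell_1(s)f'(s)=-a_0-\sum_{j>1}\{a_jf(b_js+c_j)+\ell_j(s)f'(b_js+c_j)\}. \tag{6}$$

We show that $a_1=0$ and that $\ell_1$ vanishes on the line. Because the lines cover $\mathbb R^d$, the index 1 should then have been discarded, a contradiction.

In cases (a) and (b), remove negative slopes by $f(-z)=1-f(z)$ and $f'(-z)=f'(z)$. Terms with $b_j=0$ are constant in case (a) and affine in $s$ in case (b). By (5), no member of the list with index $(b,c)=(1,0)$ occurs on the right of (6), whereas only such members occur on the left. Independence gives $a_1=0$ and $\ell_1(s)\equiv0$.

In case (c), $f$ is meromorphic. Its poles are simple and lie at the odd multiples of $\pi\mathrm i$. Thus (6) extends to complex $s$, and by (5) its right side is analytic at $s=\pi\mathrm i$. The left side has a double pole there unless $\ell_1(\pi\mathrm i)=0$, which forces $\ell_1(s)\equiv0$ because its two coefficients are real. It then has a simple pole unless $a_1=0$. ∎

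The identification theorem follows by comparing coefficients. From here on, $\nabla$ denotes differentiation with respect to $\theta$.

**Theorem 2.3.** Let $f$ be continuous and satisfy (1), let $\theta$ be irreducible, and let the distribution of $x$ have support $\mathbb R^d$.

a. Assume Condition A. If $\theta^*$, reducible or not, has $k^*\le k$ neurons and $g_{\theta^*}(x)=g_\theta(x)$ almost surely, then $k^*=k$ and $\theta^*\in\mathcal T\theta$. In particular, the distribution of $(Y,x)$ determines $\theta$ up to $\mathcal T$.

b. Assume Condition B. If $v^t\nabla g_\theta(x)=0$ almost surely, then $v=0$. In particular, $\Sigma(\theta)=E\{\nabla g_\theta(x)\nabla g_\theta(x)^t\}$ is positive definite whenever it is finite.

c. The logistic function satisfies Conditions A and B. For this function, parts a and b require only that the support of $x$ contain a nonempty open set.

*Proof.* A continuous function of $x$ that vanishes almost surely vanishes on the support. So the identities assumed in parts a and b hold on $\mathbb R^d$.

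For part a, consider $g_\theta-g_{\theta^*}$. Absorb constant neurons into the intercept, and use (1) to collect the neurons whose inputs agree up to sign. By Lemma 2.2(a), each class has total coefficient 0. The $k$ neurons of $\theta$ lie in different classes and have nonzero coefficients, so each of these $k$ classes contains a neuron of $\theta^*$. Because $k^*\le k$, each contains exactly one, and $\theta^*$ has no others. After operations i and ii, the two networks have the same inputs $u_1,\dots,u_k$, and the lemma gives $\alpha_i^*=\alpha_i$ for $0\le i\le k$. The last assertion holds because $g_\theta(x)=E(Y\mid x)$.

For part b, let $a_i$, $\gamma_{i0}$, and $\gamma_i$ be the components of $v$ corresponding to $\alpha_i$, $\beta_{i0}$, and $\beta_i$. Then

$$v^t\nabla g_\theta(x)=a_0+\sum_{i=1}^k\{a_if(u_i)+\alpha_i(\gamma_i^tx+\gamma_{i0})f'(u_i)\}.$$

Lemma 2.2(b) and $\alpha_i\ne0$ give $v=0$.

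For part c, Lemma 2.2(c) with $d=1$ gives Condition B, and hence Condition A. The functions $g_\theta-g_{\theta^*}$ and $v^t\nabla g_\theta$ are now real analytic in $x$, so they vanish everywhere if they vanish on a nonempty open set. ∎

A network is "redundant" if its function can be computed with fewer neurons. Part a has the following immediate consequence.

**Corollary 2.4.** Under (1) and Condition A, an irreducible network is not redundant.

## 3. CONFIDENCE INTERVALS AND PREDICTION INTERVALS

Let $(Y_i,x_i)$, $1\le i\le n+1$, follow (3) with true parameter $\theta_0$. Let $\hat\theta$ be any measurable minimizer, over a set $\Theta\subset\mathbb R^p$, of

$$Q_n(\theta)=\frac1n\sum_{i=1}^n\{Y_i-g_\theta(x_i)\}^2.$$

Define $\hat\sigma^2=nQ_n(\hat\theta)/(n-p)$ and

$$\Sigma_n(\theta)=\frac1n\sum_{i=1}^n\nabla g_\theta(x_i)\nabla g_\theta(x_i)^t,\qquad S_n(x)=\frac1n\nabla g_{\hat\theta}(x)^t\,\Sigma_n(\hat\theta)^{-1}\,\nabla g_{\hat\theta}(x).$$

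The inverse may be replaced by 0 when it does not exist. Let $t_n$ be the $1-\delta/2$ quantile of the $t$ distribution with $n-p$ degrees of freedom, where $0<\delta<1$. The confidence interval and the prediction interval at $x$ are

$$g_{\hat\theta}(x)\pm t_n\hat\sigma\sqrt{S_n(x)} \tag{7}$$

and

$$g_{\hat\theta}(x)\pm t_n\hat\sigma\sqrt{1+S_n(x)}. \tag{8}$$

We make three assumptions.

R1. Either $f$ is twice continuously differentiable and satisfies (1) and Condition B, and $x$ has support $\mathbb R^d$; or $f$ is logistic, and the support of $x$ contains a nonempty open set.

R2. The set $\Theta$ is compact, and $\theta_0$ is an irreducible interior point.

R3. The error variance $\sigma^2$ is positive and finite, and for some closed ball $U\subset\Theta$ of positive radius centered at $\theta_0$,

$$E\sup_{\theta\in U}\{|\nabla g_\theta(x)|^2+\|\nabla^2g_\theta(x)\|\}<\infty.$$

The last bound holds if $E|x|^2<\infty$ and $f'$ and $f''$ are bounded, as they are for the logistic function. The set $\Theta$ may contain reducible points and need not be invariant under $\mathcal T$. Write $\Sigma=\Sigma(\theta_0)$, which is positive definite by Theorem 2.3.

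**Theorem 3.1.** Under R1–R3, the following hold as $n\to\infty$.

a. Let $h:\mathbb R^p\to\mathbb R$ be differentiable, with $h\circ\tau=h$ for all $\tau\in\mathcal T$. Then

$$\sqrt n\{h(\hat\theta)-h(\theta_0)\}\xrightarrow{d}N\big(0,\ \sigma^2\nabla h(\theta_0)^t\Sigma^{-1}\nabla h(\theta_0)\big).$$

If $\nabla h$ is continuous, then $\hat\sigma^2\nabla h(\hat\theta)^t\Sigma_n(\hat\theta)^{-1}\nabla h(\hat\theta)$ is consistent for this variance.

b. The probability that (7) contains $g_{\theta_0}(x)$ tends to $1-\delta$, both for each fixed $x$ and for $x=x_{n+1}$.

c. If the errors are normal, then the probability that (8) at $x=x_{n+1}$ contains $Y_{n+1}$ tends to $1-\delta$, both conditionally on $x_{n+1}$ and unconditionally.

The proof is the classical least squares expansion (Jennrich 1969), applied to the copy of $\hat\theta$ nearest to $\theta_0$. Consistency up to equivalence is also a familiar idea (Redner 1981). We use the uniform law of large numbers in the following form (Jennrich 1969, thm. 2). Suppose that the $Z_i$ are iid, that $q(z,\theta)$ is measurable in $z$ and continuous in $\theta$ on a compact set $K\subset\mathbb R^p$, and that $E\sup_K|q(Z_1,\theta)|<\infty$. Then, almost surely, $n^{-1}\sum_{i\le n}q(Z_i,\theta)$ converges uniformly on $K$ to the continuous function $Eq(Z_1,\theta)$.

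*Proof. Step 1: The nearest copy.* Because $f$ is bounded, $g_\theta(x)$ is bounded on $\Theta\times\mathbb R^d$. Hence, almost surely and uniformly on $\Theta$,

$$Q_n(\theta)\to\sigma^2+E\{g_\theta(x)-g_{\theta_0}(x)\}^2.$$

It follows that $\hat\sigma^2\to\sigma^2$ and that every limit point of $\hat\theta$ minimizes the right side. By Theorem 2.3, every such point lies in $\mathcal T\theta_0$.

Let $\tilde\theta$ be the point of $\mathcal T\hat\theta$ nearest to $\theta_0$, with ties broken by a fixed ordering of $\mathcal T$. Every subsequence of $\hat\theta$ has a further subsequence tending to some $\tau\theta_0$, and along it $|\tilde\theta-\theta_0|\le|\tau^{-1}\hat\theta-\theta_0|\to0$. Thus $\tilde\theta\to\theta_0$ almost surely. Eventually $\tilde\theta$ is interior to $U$. Because $Q_n(\tilde\theta)=Q_n(\hat\theta)$ is minimal, we then have $\nabla Q_n(\tilde\theta)=0$.

*Step 2: Expansion.* Differentiating twice gives

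$$\tfrac12\nabla^2Q_n(\theta)=\Sigma_n(\theta)-\frac1n\sum_{i=1}^n\{Y_i-g_\theta(x_i)\}\nabla^2g_\theta(x_i).$$

By R3 and the independence of $\varepsilon$ and $x$, both averages converge uniformly on $U$ to continuous limits. At $\theta_0$ these limits are $\Sigma$ and 0. Therefore $\Sigma_n(\tilde\theta)\to\Sigma$, and the mean $H_n$ of $\frac12\nabla^2Q_n$ over the segment from $\theta_0$ to $\tilde\theta$ also tends to $\Sigma$. The equation $\nabla Q_n(\tilde\theta)=0$ reads

$$H_n\sqrt n(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\nabla g_{\theta_0}(x_i).$$

The summands are iid with mean 0 and covariance $\sigma^2\Sigma$, so the central limit theorem gives

$$\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1}). \tag{9}$$

*Step 3: Coverage.* Because $h(\hat\theta)=h(\tilde\theta)$, the limit in part a follows from (9) by the delta method. If $\tilde\theta=\tau\hat\theta$, then the chain rule gives

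$$\nabla h(\hat\theta)=\tau^t\nabla h(\tilde\theta),\qquad\Sigma_n(\hat\theta)=\tau^t\Sigma_n(\tilde\theta)\tau.$$

So $\Sigma_n(\hat\theta)$ is eventually invertible, and $\nabla h^t\Sigma_n^{-1}\nabla h$ has the same value at $\hat\theta$ as at $\tilde\theta$. This proves the consistency in part a.

Now fix $x$ and take $h(\theta)=g_\theta(x)$. The limiting variance is positive because $\partial h/\partial\alpha_0=1$. Hence

$$\frac{g_{\hat\theta}(x)-g_{\theta_0}(x)}{\hat\sigma\sqrt{S_n(x)}}\xrightarrow{d}N(0,1).$$

Also, $S_n(x)\to0$ and $g_{\hat\theta}(x)\to g_{\theta_0}(x)$, so

$$\frac{g_{\theta_0}(x)+\varepsilon_{n+1}-g_{\hat\theta}(x)}{\hat\sigma\sqrt{1+S_n(x)}}\xrightarrow{d}\frac{\varepsilon}{\sigma},$$

which is standard normal in part c. Because $t_n$ tends to the corresponding normal quantile, both coverage probabilities tend to $1-\delta$ at each fixed $x$. Finally, $x_{n+1}$ is independent of $\varepsilon_{n+1}$ and the training data. These probabilities are therefore the conditional ones given $x_{n+1}=x$, and bounded convergence gives the unconditional statements. ∎

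**Remark 3.2.** Step 3 uses only (9), $\hat\sigma\to\sigma$, and $\Sigma_n(\tilde\theta)\to\Sigma$, and convergence in probability suffices for the last two. The conclusions therefore hold for any estimator with a copy $\tilde\theta\in\mathcal T\hat\theta$ having these three properties. Compactness and second derivatives serve only to establish them for least squares.
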